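# How Long Adaptation to a Constant Environment Can Take in Series-Parallel System Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recurrent neural network with fixed weights can adapt to an uncertain environment no sooner than the Bayes identifier does. This letter bounds the worst-case time needed for a constant environment with finitely many values. The plant is time-invariant of order $p$, its regression function is bounded by $B$, and its noise is additive, independent, and identically distributed with finite variance. Neither stationarity nor mixing is assumed. For a fixed small error, the time lies between $\lfloor e^{pR/2}\rfloor$ and $O(pe^{pR})$, where $R$ is the cutoff rate of the noise, and neither exponent can be improved in general. For gaussian noise of covariance $\sigma^2I$, with the worst case also taken over the output dimension, the time is $\exp(pB^2/(8\sigma^2))$ to within a factor $O(p^{3/2})$. One unknown bit and a smooth plant suffice for the lower bounds. Finally, for arbitrary constant environments, constancy implies adaptation fitness for all Borel plants of this form if and only if the noise law is not singular.

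## 1 Introduction

In 2009, Lo compared series-parallel identifiers with fixed weights to an optimal identifier that is told the value of the environment (Lo, 2009). He called an environment adaptation-fit to within $\epsilon$ if the best predictions made with and without this knowledge differ by less than $\epsilon$ in mean square at every time after some $N(\epsilon)$. For bounded outputs, he showed that a recurrent neural network then attains the same accuracy up to any given horizon. His theorem 5 asserts that a constant environment is adaptation-fit to every accuracy, even if it is unobservable. No estimate of $N(\epsilon)$ is given.

Later work has treated related questions. Bishop and Bonilla (2023) gave conditions under which a recurrent network approximates a Bayesian filter for all time, which leaves aside how soon that filter becomes accurate. Prediction error summed over time is controlled by mutual information (Yang & Barron, 1999). Han, Jana, and Wu (2023) and Han, Jiang, and Wu (2024) converted such sums into sharp bounds at a single time without mixing assumptions, but their conversion uses stationarity. Other recent bounds assume ergodicity (e.g., Kachaiev, Villa, & Rosasco, 2026). Closest to our problem is the work of Norris, Peres, and Zhai (2017). They showed that a chain with $k$ states, started anywhere, first visits a given state at time $t$ with probability at most $k/t$. A cyclic example, which they credit to Kozma and Zeitouni, shows that this order is sharp.

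A small total error does not bound $N(\epsilon)$, because a plant may count time and disclose its environment only at a late date. The question is how long a plant with a continuum of states can count in the presence of noise, and whether it has a better way to delay adaptation. Section 2 formulates the problem for time-invariant plants with bounded regression functions and additive, independent noise.

In section 3, we construct smooth plants of order $p$ that conceal one bit until time $\lfloor e^{pR/2}\rfloor$, where $R$ is the cutoff rate of the noise. This lower bound applies to every identifier, and hence to fixed-weight networks of every size.

Section 4 proves an upper bound on the error at each individual time. It requires only that the law of $p$ consecutive outputs overlap one reference law. The overlapping part may depend on the state and the environment, so the plant need not mix. For finitely many environments, the resulting adaptation time is $O(pe^{pR})$, and uniform noise can attain this exponent.

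Section 5 treats gaussian noise. When the signal-to-noise ratio per output coordinate tends to zero, the upper and lower exponents meet at $pB^2/(8\sigma^2)$. Plants in the same class can remember their initial state for a time with four times this exponent, so the result cannot be obtained by waiting for the plant to mix.

Section 6 shows that the qualitative assertion of Lo's theorem 5 needs an additional hypothesis. In the additive model, it holds for all Borel plants exactly when the noise law has a nonzero absolutely continuous part.

## 2 Plants and Their Adaptation Times

Fix $B>0$ and a probability law $\nu$ on $\mathbb R^n$ with mean zero and covariance at most $\sigma^2I$. Let $\mathbb B$ be the closed Euclidean ball of radius $B$ about the origin. A *plant of order $p$* is a system

$$
y_t=g(X_{t-1},\theta)+\xi_t,\qquad X_t:=(y_{t-p+1},\ldots,y_t),\qquad t\ge1. \tag{2.1}
$$

The environment $\theta$ is a random variable with law $\pi$ on a compact subset $\Theta$ of a Euclidean space. The function $g:\mathbb R^{np}\times\Theta\to\mathbb B$ is Borel, and the initial window $X_0=x_0$ is deterministic. The $\xi_t$ have law $\nu$ and are independent of one another and of $\theta$. An identifier may know $g$, $\pi$, $\nu$, and $x_0$.

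Any external input is held constant and absorbed into $g$. Some such restriction is necessary, since an input to $y_t=\theta u_t+\xi_t$ could vanish until any chosen date.

Write $y^t=(y_1,\ldots,y_t)$ and $g_t=g(X_{t-1},\theta)=E[y_t\mid y^{t-1},\theta]$. The error in Lo's definition of adaptation fitness is

$$
e_t:=E\big\|g_t-E[g_t\mid y^{t-1}]\big\|^2=\min_\alpha E\|g_t-\alpha(y^{t-1})\|^2, \tag{2.2}
$$

where the minimum is over all Borel identifiers $\alpha$.

**Definition 1.** *The adaptation time of a plant is $N(\epsilon):=\sup\{t:e_t\ge\epsilon\}$, with $\sup\emptyset=0$. The worst-case adaptation time $N_{p,m}(\epsilon)$ is the supremum of $N(\epsilon)$ over all plants of order $p$ whose environment takes at most $m$ values.*

Logarithms are natural. Throughout, $m\ge2$ and $0<\epsilon\le B^2/2$, and we put

$$
V:=B^2+\sigma^2,\qquad L:=\frac{V\log m}{\epsilon}>1 .
$$

The affinity of two laws is $\operatorname{aff}(P,Q)=\int\sqrt{dP\,dQ}$. Let $\nu_z$ be the law of $z+\xi_1$, and let $k(z,z')=\operatorname{aff}(\nu_z,\nu_{z'})$. The next quantity comes from channel coding (Gallager, 1968).

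**Definition 2.** *The cutoff rate is $R:=-\log\rho\in[0,\infty]$, where*

$$
\rho:=\inf_\mu\sum_{z,z'}\mu(z)\mu(z')k(z,z') \tag{2.3}
$$

*and $\mu$ ranges over the finitely supported probability laws on $\mathbb B$.*

All spaces below are Borel subsets of Euclidean spaces or countable products of them. Conditional laws and Radon-Nikodym derivatives are chosen jointly Borel in their arguments.

## 3 A Plant Can Keep Time Despite Its Noise

The only memory of a plant is its last $p$ noisy outputs. To count time, it can emit a sequence in which each noisy window identifies its own position. Such sequences are studied in coding theory as robust positioning patterns (Berkowitz & Kopparty, 2016). Here the decoder is placed inside the feedback loop, so it must succeed at every step.

**Lemma 1.** *Let $T\ge1$ and $z_{1-p},\ldots,z_{T-1}\in\mathbb B$. Suppose that*

$$
\sum_{0\le s<s'<T}\kappa_{s,s'}<\frac12,\qquad\text{where }\ \kappa_{s,s'}:=\prod_{i=0}^{p-1}k(z_{s-i},z_{s'-i}). \tag{3.1}
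$$

*Then there is a plant of order $p$, with $\theta$ uniform on $\{-1,1\}$ and $g(\cdot,\theta)$ infinitely differentiable, for which $e_T>B^2/2$.*

**Proof.** Let $\tilde y_t=z_t+\xi_t$ for $1-p\le t<T$, with independent noise at all these times. Let $\tilde X_s$ be the corresponding windows, $P_s$ their laws, and $f_s$ their densities with respect to a common measure. Let $D_s$ be the set of $x$ for which $s$ is the least index maximizing $f_s(x)$. For $s<s'$,

$$
P_s(D_{s'})+P_{s'}(D_s)\le\int\min(f_s,f_{s'})\le\operatorname{aff}(P_s,P_{s'})=\kappa_{s,s'} .
$$

Hence, with probability greater than $1/2$, we have $\tilde X_s\in D_s$ for all $0\le s<T$. By inner regularity, the same is true of suitable compact sets $C_s\subset D_s$. By Fubini's theorem, it remains true when $\tilde X_0$ is fixed at a suitable $x_0\in C_0$. Fix it there.

The $C_s$ are disjoint. Choose smooth functions $\chi_s$ with values in $[0,1]$ and disjoint supports such that $\chi_s=1$ on $C_s$. For a unit vector $v$, define

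$$
g(x,\theta)=\sum_{s=0}^{T-2}\chi_s(x)z_{s+1}+\chi_{T-1}(x)\,\theta Bv .
$$

Run this plant from $x_0$ with the same noise. By induction on $s$, the event $G=\{X_s\in C_s\text{ for all }s<T\}$ coincides with $\{\tilde X_s\in C_s\text{ for all }s<T\}$, and $y^{T-1}=\tilde y^{T-1}$ on $G$. The event $G$ is determined by $y^{T-1}$, while $\tilde y^{T-1}$ is independent of $\theta$. Therefore $E[\theta\mid y^{T-1}]=0$ on $G$. Since $g_T=\theta Bv$ on $G$, we obtain $e_T\ge B^2P(G)>B^2/2$. ∎

**Theorem 1.** *For every noise law as in section 2,*

$$
N_{p,m}(\epsilon)\ge\lfloor e^{pR/2}\rfloor ,
$$

*where the right side is infinite if $R=\infty$. Smooth plants with one unknown bit suffice.*

**Proof.** Let $T\le e^{pR/2}$ be a positive integer, so that $T(T-1)\rho^p<1$. Choose a finite subset of $\mathbb B$ on which the minimum $\rho_1$ of the quadratic form in equation 2.3 satisfies $T(T-1)\rho_1^p<1$. Let $\mu$ attain this minimum. The first-order optimality condition gives

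$$
\sum_{z'}\mu(z')k(z,z')=\rho_1\qquad\text{whenever }\mu(z)>0 .
$$

Draw the $z_t$ independently from $\mu$. For $s<s'$, the variable $z_{s'}$ occurs in only one factor of $\kappa_{s,s'}$, and integrating it out replaces that factor by $\rho_1$. The same is then true of $z_{s'-1}$, and so on. Thus $E\kappa_{s,s'}=\rho_1^p$, even when the two windows overlap.

The sum in equation 3.1 has expectation $T(T-1)\rho_1^p/2<1/2$, so lemma 1 applies to some realization. ∎

## 4 Overlap Bounds the Adaptation Time

We now limit the delay that any plant can cause. For laws $P$ and $Q$, let $P\wedge Q$ be the largest measure below both, and let $|P\wedge Q|$ be its total mass. This mass is concave in $P$ and does not decrease when both laws are mapped by the same function.

**Definition 3.** *A plant has overlap $\omega>0$ if there is a probability law $Q$ on $\mathbb R^{np}$ such that, for every initial window and every value of $\theta$, the law $P$ of $X_p$ satisfies $|P\wedge Q|\ge\omega$.*

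Two such laws $P$ may be mutually singular, because they may overlap different parts of $Q$.

Let $e_s(x)$ denote the error, equation 2.2, when the plant starts from the window $x$ with the same $g$ and $\pi$. Let $I_t$ be the supremum over $x$ of the mutual information $I(\theta;y^t)$. If $\theta$ takes $m$ values, then $I_t\le\log m$. We use the standard inequality between the Hellinger distance and the Kullback-Leibler divergence,

$$
H^2(P,P'):=\int(\sqrt{dP}-\sqrt{dP'})^2\le D(P\|P').
$$

The following lemma is a form of the usual cumulative bound.

**Lemma 2.** *For every $x$ and $t$, we have $\sum_{s=1}^te_s(x)\le4VI_t$.*

**Proof.** Let $P$ and $P'$ be the laws of $y_s$ given $(y^{s-1},\theta)$ and given $y^{s-1}$, respectively. For a unit vector $v$, the second moment of $\langle v,y\rangle$ is at most $V$ under both. By the Cauchy-Schwarz inequality,

$$
\Big(\int\langle v,y\rangle(dP-dP')\Big)^2\le H^2(P,P')\int\langle v,y\rangle^2(\sqrt{dP}+\sqrt{dP'})^2\le4VD(P\|P').
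$$

Maximizing over $v$ and taking expectations gives $e_s(x)\le4V\,I(\theta;y_s\mid y^{s-1})$. The chain rule for mutual information completes the proof. ∎

For stationary processes, a bound of this kind is converted into a bound at one time by averaging predictors restarted at earlier times (Han et al., 2023). Without stationarity, all the restarted predictors may fail at the same date. We therefore weight each restart according to how its window compares with $Q$, in the spirit of the splitting technique of Nummelin (1978). The weighted windows are still dependent on $\theta$, and this dependence is paid for by a second use of mutual information.

**Theorem 2.** *If a plant has overlap $\omega$, then for every $t>p$,*

$$
e_t\le\frac{32VI_t+4B^2}{\omega\,\lfloor(t-1)/p\rfloor}. \tag{4.1}
$$

**Proof.** Assume $I_t<\infty$, and put $J=\lfloor(t-1)/p\rfloor$. Let $\psi_s(x;y^{s-1})\in\mathbb B$ be the Bayes prediction of $g_s$ for the plant started from $x$ with prior $\pi$. Let $r_s(x,\theta)\in[0,4B^2]$ be its mean squared error given $\theta$. Then $\int r_s(x,\theta)\,\pi(d\theta)=e_s(x)$.

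For $1\le j\le J$, define the restarted prediction

$$
\alpha_j=\psi_{t-jp}(X_{jp};y_{jp+1},\ldots,y_{t-1}).
$$

By the Markov property,

$$
E\big[\|g_t-\alpha_j\|^2\mid y^{jp},\theta\big]=r_{t-jp}(X_{jp},\theta). \tag{4.2}
$$

Let $\Gamma_j$ be the joint law of $(X_{jp},\theta)$ given $y^{(j-1)p}$, with marginals $P_j$ and $\pi_j$. By concavity, $|P_j\wedge Q|\ge\omega$. Define

$$
w_j(x)=\frac{\omega}{|P_j\wedge Q|}\,\frac{d(P_j\wedge Q)}{dP_j}(x),\qquad W_j=w_j(X_{jp}).
$$

The weight $W_j$ is a function of $y^{jp}$, and

$$
0\le w_j\le1,\qquad w_j\,dP_j\le dQ,\qquad E[W_j\mid y^{(j-1)p}]=\omega . \tag{4.3}
$$

The variables $W_j-\omega$ are martingale differences with variance at most $\omega$. For $W=\sum_{j=1}^JW_j$, Chebyshev's inequality gives

$$
P(W<\omega J/2)\le\frac4{\omega J}. \tag{4.4}
$$

Next, for any laws $\Gamma,\Gamma'$ and any function $0\le f\le4B^2$, the inequality $a^2\le2b^2+2(a-b)^2$, applied to square roots of densities, yields

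$$
\int f\,d\Gamma\le2\int f\,d\Gamma'+8B^2D(\Gamma\|\Gamma').
$$

Apply this with $\Gamma=\Gamma_j$, $\Gamma'=P_j\otimes\pi_j$, and $f(x,\theta)=w_j(x)r_{t-jp}(x,\theta)$. Take expectations, using equations 4.2 and 4.3 and $E\pi_j=\pi$. The result is

$$
E\big[W_j\|g_t-\alpha_j\|^2\big]\le2\int e_{t-jp}(x)\,Q(dx)+8B^2I(\theta;X_{jp}\mid y^{(j-1)p}).
$$

The indices $t-jp$ are distinct members of $\{1,\ldots,t\}$. Lemma 2 and the chain rule therefore give

$$
\sum_{j=1}^JE\big[W_j\|g_t-\alpha_j\|^2\big]\le8VI_t+8B^2I_t\le16VI_t. \tag{4.5}
$$

Finally, let $\alpha=\sum_jW_j\alpha_j/W$ if $W\ge\omega J/2$, and let $\alpha=0$ otherwise. This is a function of $y^{t-1}$. By convexity and equations 2.2, 4.4, and 4.5,

$$
e_t\le E\|g_t-\alpha\|^2\le\frac2{\omega J}\,16VI_t+\frac{4B^2}{\omega J}.\qquad∎
$$

**Corollary 1.** *A plant with overlap $\omega$ and at most $m$ environments has $N(\epsilon)\le40pL/\omega$.*

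**Proof.** The numerator in equation 4.1 is at most $38V\log m$. Thus $e_t\ge\epsilon$ implies $t\le p(38L/\omega+1)$, and $L/\omega>1$. ∎

**Theorem 3.** *If $R<\infty$, every plant of order $p$ has overlap $\omega$ for every $0<\omega<e^{-pR}/2$. Consequently,*

$$
\lfloor e^{pR/2}\rfloor\le N_{p,m}(\epsilon)\le80\,pL\,e^{pR}. \tag{4.6}
$$

**Proof.** For small $\lambda>0$, choose $\mu$ for which the quadratic form in equation 2.3 has a value $\rho_1\le\rho+\lambda^2$. Put $\bar k(z)=\sum_{z'}\mu(z')k(z,z')$. For any $z\in\mathbb B$, evaluating the form at $(1-\lambda)\mu+\lambda\delta_z$ gives

$$
\rho\le(1-\lambda)^2(\rho+\lambda^2)+2\lambda(1-\lambda)\bar k(z)+\lambda^2 .
$$

Hence $\bar k(z)\ge\rho-\lambda/(1-\lambda)$. The formula $dq=\rho_1^{-1}\big(\sum_{z'}\mu(z')\sqrt{d\nu_{z'}}\big)^2$ defines a probability law, and

$$
\operatorname{aff}(\nu_z,q)=\frac{\bar k(z)}{\sqrt{\rho_1}}\ge b_\lambda:=\frac{\rho-\lambda/(1-\lambda)}{\sqrt{\rho+\lambda^2}}>0 .
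$$

Let $f(z,\cdot)$ be the density of the part of $\nu_z$ that is absolutely continuous with respect to $q$, and put $Q=q^{\otimes p}$. Fix an initial window and a value of $\theta$. The law $P$ of $X_p$ satisfies $dP\ge F\,dQ$, where $F=\prod_{i=1}^pf(g_i,y_i)$.

Since $g_i$ depends only on earlier outputs, integration over $y_p,\ldots,y_1$ in this order gives $\int\sqrt F\,dQ\ge b_\lambda^p$. Therefore

$$
b_\lambda^{2p}\le\int\min(F,1)\,dQ\int\max(F,1)\,dQ\le2|P\wedge Q|.
$$

As $\lambda\to0$, the left side tends to $\rho^p$. This proves the overlap assertion. Equation 4.6 follows from theorem 1 and corollary 1. ∎

**Example 1.** Let $\nu$ be uniform on $[-a,a]$, and let $B=(K-1)a$ for an integer $K\ge2$. The $K$ levels $-B,-B+2a,\ldots,B$ have pairwise affinity zero, so $\rho\le1/K$. Conversely, let $q$ be uniform on $[-Ka,Ka]$ and $f_z=d\nu_z/dq$. Then $\int\sqrt{f_z}\,dq=K^{-1/2}$, so the form in equation 2.3 equals $\int(\sum_z\mu(z)\sqrt{f_z})^2dq\ge1/K$. Thus $R=\log K$.

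A de Bruijn (1946) sequence on these levels has $K^p$ distinct windows, so all the $\kappa_{s,s'}$ vanish. Lemma 1 gives $N_{p,m}(\epsilon)\ge K^p=e^{pR}$. The upper exponent in equation 4.6 is therefore attained.

## 5 The Adaptation Time Under Gaussian Noise

For gaussian noise, the overlap has a lower bound that does not depend on the dimension. It shows that the lower exponent in equation 4.6 cannot be improved in general either.

**Theorem 4.** *Let $\nu$ be gaussian on $\mathbb R^n$ with covariance $\sigma^2I$. Put $\gamma=B^2/\sigma^2$ and $A=p\gamma$, and let $\Phi$ be the standard normal distribution function. Every plant of order $p$ has overlap $2\Phi(-\sqrt A/2)$, and*

$$
\Big\lfloor\exp\Big(\frac A8\Big(1-\frac\gamma{8n}\Big)\Big)\Big\rfloor\le N_{p,m}(\epsilon)\le51\,pL\,(1+\sqrt A)\,e^{A/8}. \tag{5.1}
$$

*In particular, the supremum of $N_{p,m}(\epsilon)$ over $n$ lies between $e^{A/8}-1$ and the right side of equation 5.1.*

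**Proof.** Here $k(z,z')=\exp(-\|z-z'\|^2/(8\sigma^2))$. Taking $\mu$ uniform on $\{\pm B/\sqrt n\}^n$ gives

$$
\rho\le\Big(\frac{1+e^{-\gamma/(2n)}}2\Big)^n=e^{-\gamma/4}\cosh^n\Big(\frac\gamma{4n}\Big)\le\exp\Big(-\frac\gamma4+\frac{\gamma^2}{32n}\Big). \tag{5.2}
$$

Theorem 1 now gives the lower bound.

For the overlap, fix the initial window and $\theta$. Append to each output $y_i$, $1\le i\le p$, one coordinate consisting of $\sqrt{B^2-\|g_i\|^2}$ plus fresh gaussian noise of variance $\sigma^2$. The enlarged output $\bar y_i$ has a conditional mean $\bar g_i$ of norm exactly $B$.

Let $\bar P$ be the law of the enlarged block, and let $\bar Q$ be the law under which all its coordinates are independent centered gaussians of variance $\sigma^2$. Then

$$
\Lambda:=\log\frac{d\bar P}{d\bar Q}=\sum_{i=1}^p\Big(\frac{\langle\bar g_i,\bar y_i\rangle}{\sigma^2}-\frac\gamma2\Big).
$$

Under $\bar Q$, each summand, given the past, is normal with mean $-\gamma/2$ and variance $\gamma$. Thus $\Lambda$ is normal with mean $-A/2$ and variance $A$, whatever the feedback. It follows that

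$$
|\bar P\wedge\bar Q|=E_{\bar Q}\min(1,e^\Lambda)=2\Phi(-\sqrt A/2).
$$

Deleting the added coordinates cannot decrease this mass. The upper bound follows from corollary 1 and the standard estimate $\Phi(-x)\ge e^{-x^2/2}/(\sqrt{2\pi}(1+x))$ for $x\ge0$. ∎

By equation 5.2, $\gamma/8\le(R/2)/(1-\gamma/(8n))$ whenever $\gamma<8n$. Hence $R/2$ in theorem 1 cannot be replaced by $cR$ for any constant $c>1/2$, even for scalar plants.

**Example 2.** The same exponential factor bounds the error for continuous parameters. Keep the gaussian noise, let $\Theta$ be the unit ball in $\mathbb R^d$, and let $g$ be $M$-Lipschitz in $\theta$, as in example 1 of Lo (2009). Put $\delta=\sigma/(M\sqrt t)$, and take a $\delta$-net of $\Theta$ with at most $(1+2/\delta)^d$ points. The law of $y^t$ under any $\theta$ has divergence at most $tM^2\delta^2/(2\sigma^2)=1/2$ from its law under the nearest net point. Comparison with the uniform mixture over the net gives $I_t\le d\log(1+2/\delta)+1/2$. By theorems 2 and 4, for every prior and every $t>p$,

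$$
e_t\le C\,\frac{pVd\,(1+\sqrt A)\,e^{A/8}}t\,\log\Big(2+\frac{M\sqrt t}\sigma\Big),
$$

where $C$ is an absolute constant. No observability or excitation condition is needed.

**Remark.** Two more familiar arguments fail to give the exponent $A/8$.

The first is to wait for mixing. Consider the scalar plant $g(x)=B\operatorname{sgn}(x_1+\cdots+x_p)$ started at $\pm(B,\ldots,B)$. By a union bound, the sum of its window changes sign by time $t$ with probability at most $te^{-A/2}$. This plant remembers its initial state for a time of order at least $e^{A/2}$.

The second is to dominate all the window laws by one finite measure, as in lemma 2.1 of Norris et al. (2017). Dominating every $\nu_z$ takes mass $1+\sqrt{2\gamma/\pi}$ for $n=1$, and a mass tending to infinity with $n$. Even for $n=1$, this gives an exponent of order $p\sqrt\gamma$ for small $\gamma$, instead of $p\gamma/8$.

For scalar plants, we can determine the growth rate asymptotically at both extremes of the signal-to-noise ratio.

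**Theorem 5.** *Let the noise be scalar gaussian. The lower and upper limits of $p^{-1}\log N_{p,m}(\epsilon)$ as $p\to\infty$ are both $\gamma/8+O(\gamma^2)$ as $\gamma\to0$, and both $\frac12\log\gamma+O(\log\log\gamma)$ as $\gamma\to\infty$.*

**Proof.** The first assertion follows from equation 5.1.

For the second, the pointwise supremum of the densities of the $\nu_z$ has integral $1+\sqrt{2\gamma/\pi}\le1+\sqrt\gamma$. Normalize it to a law $q$. Every law $P$ in definition 3 satisfies $P\le(1+\sqrt\gamma)^pq^{\otimes p}$, so the plant has overlap $(1+\sqrt\gamma)^{-p}$. By corollary 1, the upper limit is at most $\log(1+\sqrt\gamma)$.

For the lower limit, we construct a positioning sequence by a known application of the local lemma (see Berkowitz & Kopparty, 2016). For large $\gamma$ and $p$, put

$$
K=\Big\lfloor\frac{\sqrt\gamma}{\log\gamma}\Big\rfloor,\qquad\delta=\frac2{\log\gamma},\qquad T=\Big\lfloor\frac1{4ep}\Big(\frac K{2e}\Big)^p\Big\rfloor .
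$$

Draw the $z_t$ independently and uniformly from $K$ equally spaced levels running from $-B$ to $B$. For two windows at distinct positions, the $p$ coordinatewise agreements are independent events of probability $1/K$. This follows by integrating out the latest symbol first, as in theorem 1. Since $K^\delta\le e$, the probability that the two windows differ in fewer than $\delta p$ places is at most

$$
2^pK^{-(1-\delta)p}\le(2e/K)^p .
$$

Each such event shares variables with at most $4pT$ such events, including itself, and $e\cdot4pT\cdot(2e/K)^p\le1$. The symmetric local lemma (Alon & Spencer, 2016) therefore gives a sequence for which none of them occurs. For this sequence,

$$
\kappa_{s,s'}\le\exp\big(-\delta p\gamma/(2K^2)\big)\le\gamma^{-p}.
$$

Since $T^2\le\gamma^p$, lemma 1 applies. The lower limit is at least $\log(K/(2e))$. ∎

## 6 When Constancy Implies Adaptation Fitness

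We now allow an arbitrary constant environment and ask only whether $e_t\to0$. Recall that $\nu$ is *singular* if it is concentrated on a set of Lebesgue measure zero. We need the following consequence of Doeblin's theory (Doob, 1953, chap. V).

**Theorem 6.** *Let $P$ be a Markov kernel on a Euclidean space. Suppose that there are a probability law $Q$, an integer $p\ge1$, and $\eta>0$ such that $P^p(x,S)\le1-\eta$ for all $x$ and all Borel sets $S$ with $Q(S)\le\eta$. Then there is an integer $\tau\ge1$ such that, for every $x$, the laws $P^{j\tau}(x,\cdot)$ converge in total variation as $j\to\infty$.*

A parameter that encodes the whole future need not be learnable; see Jackson, Kalai, and Smorodinsky (1999). The next theorem identifies the noise laws for which a plant of finite order can exploit such a parameter.

**Theorem 7.** *For $B$ and $\nu$ as in section 2, the following are equivalent:*

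1. *The law $\nu$ is not singular.*
2. *The cutoff rate $R$ is finite.*
3. *$N_{p,m}(\epsilon)<\infty$ for all $p$, $m$, and $\epsilon$.*
4. *For every plant, equation 2.1, we have $e_t\to0$.*

*If $\nu$ is singular, there is a Borel plant of order one, with $\theta$ uniform on $[0,1]$, for which $e_t>B^2/2$ at every time.*

**Proof.** Statements 2 and 3 are equivalent by theorems 1 and 3.

*Statement 1 implies statement 2.* If $\nu$ is not singular, there are $c>0$ and a bounded Borel set $S$ of positive volume such that $d\nu\ge c\,1_S\,dy$. Let $U$ be a ball containing $S+\mathbb B$. The form in equation 2.3 is at least

$$
c\int_U\Big(\sum_z\mu(z)1_{S+z}(y)\Big)^2dy\ge c\,\frac{\operatorname{vol}(S)^2}{\operatorname{vol}(U)}>0 .
$$

*Statement 2 implies statement 4.* By theorem 3, the plant has some overlap $\omega>0$. For each $\theta$, the kernel of the window chain then satisfies $P_\theta^p(x,S)\le1-\omega+Q(S)$. Theorem 6 applies with $\eta=\omega/2$.

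Let $\Theta_\tau$ be the set of $\theta$ for which the conditional law of $X_{j\tau}$ converges in total variation. By the Cauchy criterion it is Borel, and the sets $\Theta_{1!},\Theta_{2!},\ldots$ increase to $\Theta$. Using the Bayes identifier for the prior conditioned on $\Theta_\tau$ shows that $e_t$ exceeds the error for that prior by at most $4B^2\pi(\Theta\setminus\Theta_\tau)$. It therefore suffices to treat the case $\pi(\Theta_\tau)=1$.

Fix a residue $i\in\{0,\ldots,\tau-1\}$. By dominated convergence, the law of $(\theta,X_{j\tau+i})$ converges in total variation to a law that is invariant under $\tau$ steps. Give $(\theta,X_0)$ this limit law, and extend the plant to all integer times so that its law is invariant under a shift by $\tau$. For this extended process, let $\mathcal G_t=\sigma(y_s:s\le t)$.

For every bounded Borel $\varphi$, the variables $E[\varphi(\theta)\mid\mathcal G_0]$ and $E[\varphi(\theta)\mid\mathcal G_\tau]$ have the same $L^2$ norm. The first is an orthogonal projection of the second, so they are equal. Thus $\theta$ and $y_1$ are conditionally independent given $\mathcal G_0$, and

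$$
g_1=E[y_1\mid\mathcal G_0,\theta]=E[y_1\mid\mathcal G_0].
$$

Given $\delta>0$, martingale convergence now provides a multiple $\ell$ of $\tau$ and a $\mathbb B$-valued Borel function $h$ such that

$$
E\|g_1-h(y_{1-\ell},\ldots,y_0)\|^2<\delta .
$$

This loss is a bounded function of $(\theta,X_{-\ell})$ and the subsequent noise. Apply $h$ to the last $\ell$ outputs of the original plant. Convergence in total variation gives $\limsup_je_{j\tau+i+1}\le\delta$. Since $i$ and $\delta$ are arbitrary, $e_t\to0$.

*If statement 1 fails, so do statements 2 and 4.* Let $\nu$ be concentrated on a Borel set $S$ of volume zero. By Fubini's theorem, $\int\nu(S+a)\,da=0$, so $\nu(S+a)=0$ for almost every $a$.

Fix a unit vector $v$. For $t\ge1$ and $b=\pm1$, draw independent points $z_{t,b}$ uniformly from $\{z\in\mathbb B:\|z-bBv\|\le B/4\}$. Their differences have densities. We may therefore fix a realization in which $\nu(S+z_{t',b'}-z_{t,b})=0$ whenever $(t,b)\ne(t',b')$. The sets

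$$
D_{t,b}=(S+z_{t,b})\setminus\bigcup_{(t',b')\ne(t,b)}(S+z_{t',b'})
$$

are disjoint and have volume zero, and $z_{t,b}+\xi_1\in D_{t,b}$ almost surely. There are thus infinitely many mutually singular laws $\nu_z$, so $\rho=0$.

Let $\theta$ be uniform on $[0,1]$, and let $b_1,b_2,\ldots\in\{-1,1\}$ encode its binary digits. Define

$$
g(y,\theta)=\begin{cases}z_{t+1,b_{t+1}},&y\in D_{t,1}\cup D_{t,-1}\text{ for some }t\ge1,\\ z_{1,b_1},&\text{otherwise,}\end{cases}
$$

and choose $x_0$ outside all the $D_{t,b}$. By induction, $y_t=z_{t,b_t}+\xi_t$ almost surely. Hence $b_t$ is independent of $y^{t-1}$, and

$$
e_t=\tfrac14\|z_{t,1}-z_{t,-1}\|^2\ge\tfrac9{16}B^2\qquad\text{for all }t.\qquad∎
$$

**Remark.** Take scalar noise equal to $\pm\sigma$ with equal probabilities. The last plant then has bounded outputs, white innovations of variance $\sigma^2$, and a constant environment in a compact set. It satisfies the stated hypotheses of theorem 5 of Lo (2009), which do not include continuity, but not its conclusion. The proof given there approximates the regression function under one law of the window and then passes to limits of time averages. These steps presuppose a form of stationarity that this plant lacks.

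## 7 Conclusion

For time-invariant plants with bounded regression functions and additive independent noise, the noise law decides how far the principle that constancy implies adaptation fitness can be taken. With singular noise, it fails for some Borel plant, and even smooth plants with one unknown bit admit no common adaptation time. With any other noise law, it holds for every plant. For finitely many environments, the worst-case time then has an exponent between $pR/2$ and $pR$. Uniform noise can attain the upper end. Gaussian noise approaches the lower end, with exponent $pB^2/(8\sigma^2)$, as the signal-to-noise ratio per coordinate tends to zero.

Two questions remain open. We have not found the exact exponent for every fixed noise law, for instance, scalar gaussian noise at an intermediate signal-to-noise ratio. Also, our worst case places no limit on the complexity of $g$, and the exponent may be smaller for plants computed by small networks.
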